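\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}

\title{Temporal Disentanglement by Expanding a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unsupervised representation learning, temporal dependence can make latent variables identifiable from their nonlinear mixtures. Yao, Chen and Zhang proved this for nonparametric transitions under a linear independence condition. Their proof, like the other proofs under such conditions that we know, computes a cross derivative of the estimated log-density and then eliminates the second derivatives of the unknown change of coordinates. We give a proof without this computation. Log-likelihood ratios are additive in both the true and the estimated coordinates. The condition supplies a combination of them that locally looks like the square of one latent variable, and the square of a linear form is additive only if the form involves at most one variable. The argument uses one derivative of the change of coordinates and also covers changing dynamics and observation changes. A variant shows that continuity is enough, and an example shows that continuity cannot be dropped.
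\end{abstract}

\section{Introduction}

Many time series, such as videos, are nonlinear mixtures of latent processes that influence one another with a delay. These influences can be studied only if the data determine the latent processes. Independence alone does not determine them \cite{hp99}, but identifiability can be restored by nonstationarity, by temporal dependence, or by a general auxiliary variable \cite{tcl,pcl,gcl,ivae}. The main theorem of Temporally Disentangled Representation Learning (TDRL), by Yao, Chen and Zhang \cite[Theorem~1]{tdrl}, does so for stationary processes with nonparametric time-delayed causal relations.

Let $\h$ map the estimated latent variables to the true ones, and let $\bH$ be its Jacobian. The task is to show that $H_{ki}H_{kj}=0$ for $i\ne j$. The existing proofs \textbf{(1)} express conditional independence as a vanishing cross derivative, \textbf{(2)} expand that derivative by the second-order chain rule, and \textbf{(3)} vary the conditioning variable to obtain a linear system in $2n$ unknowns. Half of these unknowns are second derivatives of $\h$, which play no part in the conclusion. The shortest version we know is the argument of Generalized Contrastive Learning (GCL) \cite{gcl}.

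We apply the hypothesis first, to the true model alone, and obtain one test function that looks like $z_k^2$. Evaluating it at the four corners of a small square in the estimated coordinates gives
\[
(H_{ki}+H_{kj})^2=H_{ki}^2+H_{kj}^2,
\]
which is the required relation. The complete proof is Appendix~\ref{ap:main}. It uses elementary linear algebra and Taylor's formula in one variable, and it depends on no other result of this paper. Table~\ref{tab:compare} lists what it removes.

\begin{table}[ht]
\centering
\caption{Ingredients of the identifiability proofs.}\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Ingredient} & TDRL \cite{tdrl} & GCL \cite{gcl} & This paper\\
\midrule
Derivatives of the Jacobian determinant & yes & no & no\\
Derivatives of the estimated densities or ratios & yes & yes & no\\
Second-order chain rule & yes & yes & no\\
Elimination of second derivatives of $\h$ & yes & yes & no\\
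Highest derivative of $\h$ that appears & 3 & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Nonlinear ICA for Time Series}
Hyv\"arinen and Morioka obtained identifiability from nonstationarity \cite{tcl} and from temporal dependence \cite{pcl}. GCL \cite{gcl} introduced the variability condition on $2n$ first and second derivatives of the log-densities. LEAP \cite{leap} and TDRL \cite{tdrl} developed conditions of this kind for causally related processes, and later work uses the TDRL theorems as lemmas \cite{song}. We take from \cite{tcl,gcl} the observation that the Jacobian cancels in a density ratio. Our last step, from a pointwise permutation to a global one, is standard; see for instance \cite{ivae}.

\paragraph{Arguments for Gaussian Latent Variables}
Two arguments for Gaussian models are the closest in spirit to ours. Sorrenson, Rothe and K\"othe \cite{gin} use the fact that $z_k$ and $z_k^2$ are both sufficient statistics: they square the expression for the first and compare coefficients. Montagna \cite{montagna} compares Hessians of log-density differences at the mean of the sources. The second derivatives of the mixing function drop out there, and he notes that this happens wherever the scores vanish. Our observation is that the nonparametric condition of \cite{tdrl} produces such a critical point, with a single square as leading term, at \emph{every} point of the latent space.

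\section{Problem Formulation}\label{sec:setup}

\subsection{Time Series Generative Model}

\paragraph{Stationary Model}
We observe $\x_t=\g(\z_t)$, where $\g$ is invertible and $\z_t$ ranges over $\cZ=\R^n$, or over any product $\cZ$ of open intervals. Write $\z$ for a value of $\z_t$ and $\w$ for a value of $\z_{t-1}$. Given the past, the components of $\z_t$ are independent:
\[
\log p(\z\mid\w)=\sum_{k=1}^n\eta_k(z_k,\w),\qquad \z,\w\in\cZ.
\]
Primes on $\eta_k$ denote derivatives in $z_k$. As in \cite{tdrl}, the functions $\eta_k,\eta_k',\eta_k''$ exist and are differentiable in $\w$.

\paragraph{Nonstationary Model}
The transition may also depend on an observed context $u\in\{u_1,\dots,u_m\}$, and we then write $\eta_k(z_k,\w,u)$. The function $\g$ is the same in all contexts. \emph{Observation changes} are the case in which $\eta_k$ depends on $u$ but not on $\w$.

\subsection{Identifiability of Latent Causal Processes}

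An estimate is $\hat\z_t=\hat\g(\x_t)\in\R^n$ with $\hat\g$ invertible. Write $\y$ for a value of $\hat\z_t$ and $\cY$ for its range, so that
\[
\z=\h(\y),\qquad \h=(\hat\g\circ\g)^{-1}:\cY\to\cZ.
\]
Conditioning on $\hat\z_{t-1}$ is the same as conditioning on $\z_{t-1}$. The components of $\hat\z_t$ are therefore independent given $\hat\z_{t-1}$ when the law of $\y$ given each $\w$ is a product measure.

\begin{definition}[Identified Latent Processes]
The estimate \emph{identifies} $\z_t$ if there are a permutation $\pi$ and invertible functions $T_i$ of one variable such that $\hat z_{i,t}=T_i(z_{\pi(i),t})$ for all $i$, everywhere on $\cZ$.
\end{definition}

The regularity of $\h$ is implicit in \cite{tdrl}, where the proof differentiates $\log|\det\bH|$ twice. We assume less: unless stated otherwise, $\h$ is a $C^1$ diffeomorphism between open sets, with Jacobian $H_{ki}=\partial h_k/\partial y_i$.

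\section{Identifiability Theory}

We treat fixed dynamics first and changing dynamics afterwards. Theorems~\ref{th:fixed}--\ref{th:obs} are due to \cite{tdrl}. Our proofs are in Appendix~\ref{ap:theory}.

\subsection{Identifiability under Fixed Temporal Causal Influence}

\begin{theorem}[Identifiability under Fixed Dynamics]\label{th:fixed}
Let the components of $\hat\z_t$ be independent given $\hat\z_{t-1}$, and put
\[
\bv_k=\nabla_{\w}\,\eta_k'(z_k,\w),\qquad \mathring\bv_k=\nabla_{\w}\,\eta_k''(z_k,\w).
\]
Assume that for each $\z$, the $2n$ vector-valued functions $\bv_1,\mathring\bv_1,\dots,\bv_n,\mathring\bv_n$ of $\w$ are linearly independent. Then $\hat\z_t$ identifies $\z_t$.
\end{theorem}

In our proof, the condition means that combinations of log-likelihood ratios can have any prescribed first and second derivatives along the axes at a given point. Under additive Gaussian noise of fixed variance, all these ratios are affine in $\z$. No square is then available, in agreement with the rotational ambiguity of \cite[Proposition~1]{tdrl}.

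The statement in \cite{tdrl} mentions only invertibility of $\hat\g$. The next two results, an unidentifiable case and an identifiable one, show how far that wording can be taken literally.

\begin{proposition}[Unidentifiability without Continuity]\label{pr:jump}
For every $n\ge2$, Theorem~\ref{th:fixed} fails if $\h$ is only required to be a bimeasurable bijection.
\end{proposition}

\begin{proposition}[Identifiability under Continuous Mixing]\label{pr:cont}
Theorem~\ref{th:fixed} holds if $\h$ is only required to be a homeomorphism between open sets.
\end{proposition}

Proposition~\ref{pr:cont} covers invertible networks with LeakyReLU units, which need not be differentiable everywhere.

\subsection{Identifiability under Changing Causal Influences}\label{sec:change}

For $r=2,\dots,m$, put $\Delta_{k,r}=\eta_k'(z_k,\w,u_r)-\eta_k'(z_k,\w,u_{r-1})$, and define $\Delta^2_{k,r}$ in the same way from $\eta_k''$. Let
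\begin{equation}\label{eq:s}
\begin{aligned}
\bs_k&=\big(\bv_k(u_1),\dots,\bv_k(u_m),\Delta_{k,2},\dots,\Delta_{k,m}\big),\\
\mathring\bs_k&=\big(\mathring\bv_k(u_1),\dots,\mathring\bv_k(u_m),\Delta^2_{k,2},\dots,\Delta^2_{k,m}\big).
\end{aligned}
\end{equation}
This is the pairing that the proof in \cite{tdrl} uses. The definition printed there interchanges $\Delta$ and $\Delta^2$, a misprint that we discuss in Appendix~\ref{ap:change}.

\begin{theorem}[Identifiability under Changing Dynamics]\label{th:change}
In each context, let the components of $\hat\z_t$ be independent given $\hat\z_{t-1}$. Assume that for each $\z$, the $2n$ functions $\bs_k,\mathring\bs_k$ of $\w$ are linearly independent. Then $\hat\z_t$ identifies $\z_t$.
\end{theorem}

\begin{theorem}[Identifiability under Observation Changes]\label{th:obs}
Let the $\eta_k$ not depend on $\w$, and let the components of $\hat\z_t$ be independent in each context. Assume that for each $\z$, the $2n$ vectors $\bs_k,\mathring\bs_k$ are linearly independent. Then $\hat\z_t$ identifies $\z_t$.
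\end{theorem}

Testing with sums of squares in place of a single square weakens the hypothesis.

\begin{proposition}[Identifiability under a Pairwise Condition]\label{pr:pair}
Let $n\ge2$. In Theorems~\ref{th:fixed}--\ref{th:obs} it suffices that, for each $\z$ and each pair $k\ne l$, the $n+2$ functions $\bs_1,\dots,\bs_n,\mathring\bs_k,\mathring\bs_l$ are linearly independent. For Theorem~\ref{th:fixed}, take $m=1$.
\end{proposition}

The hypothesis of Theorem~\ref{th:obs} requires at least $2n+1$ contexts, whereas the pairwise condition can hold with $n+3$.

\section{Conclusion}

We derived the identifiability theorems of \cite{tdrl} from the additivity of log-likelihood ratios and the expansion of a square. \textbf{The main limitation} is shared with \cite{tdrl}: the latent components must be independent given the past. Instantaneous causal relations put interaction terms into the likelihood ratios, and our argument does not treat them.

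\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\noindent{\large\textit{Supplement to} \textbf{``Temporal Disentanglement by Expanding a Square''}}

\section{Identifiability Theory}\label{ap:theory}

A function is \emph{additive} if it is a sum of functions of one coordinate each. We write $\e_i$ for the $i$th coordinate vector.

\subsection{Proof for Theorem 1}\label{ap:main}

\begin{proof}
\textbf{Step 1: Likelihood ratios are additive in both coordinate systems.}
Let $\cL$ be the linear span of the constants and the functions
\[
L_{\w,\tilde\w}(\z)=\log\frac{p(\z\mid\w)}{p(\z\mid\tilde\w)}.
\]
Every $F\in\cL$ is additive in $\z$. The Jacobian cancels in a ratio of densities, so $L_{\w,\tilde\w}\circ\h$ is the log-ratio of two conditional densities of $\y$, and both of these factorize. Hence $G=F\circ\h$ is additive in $\y$. For $i\ne j$ and small $a,b$, this gives
\begin{equation}\label{eq:rect}
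G(\y+a\e_i+b\e_j)+G(\y)=G(\y+a\e_i)+G(\y+b\e_j).
\end{equation}
(The densities give this for almost all $(\y,a,b)$, and continuity of $G$ gives it for all.)

\medskip\noindent
\textbf{Step 2: Some element of $\cL$ looks like a square.}
Fix a point of $\cY$, and translate so that it and its image under $\h$ are both $\mathbf 0$. The linear map
\[
\cL\to\R^{2n},\qquad F\mapsto\big(\partial_kF(\mathbf 0),\,\partial_k^2F(\mathbf 0)\big)_{k=1}^n
\]
is onto. Indeed, if $(\alpha_k,\beta_k)_k$ is orthogonal to its image, then
\begin{equation}\label{eq:const}
\sum_k\big(\alpha_k\,\eta_k'(0,\w)+\beta_k\,\eta_k''(0,\w)\big)
\end{equation}
is constant in $\w$. Its gradient $\sum_k(\alpha_k\bv_k+\beta_k\mathring\bv_k)$ vanishes, so all $\alpha_k,\beta_k$ are zero by hypothesis. Therefore, by Taylor's formula for each summand of $F$, for any given $k$ there is an $F\in\cL$ with
\[
F(\z)=z_k^2+o(|\z|^2).
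\]

\medskip\noindent
\textbf{Step 3: Expand the square.}
Since $\h(\y)=\bH\y+o(|\y|)$, this $F$ has $G(\y)=\big(\sum_iH_{ki}y_i\big)^2+o(|\y|^2)$. In Eq.~\ref{eq:rect} take $\y=\mathbf 0$ and $a=b$, divide by $a^2$, and let $a\to0$:
\[
(H_{ki}+H_{kj})^2=H_{ki}^2+H_{kj}^2.
\]
So $H_{ki}H_{kj}=0$ for $i\ne j$, and each row of $\bH$ has at most one nonzero entry.

\medskip\noindent
\textbf{Step 4: The permutation is global.}
At every point, the invertible matrix $\bH$ is thus a scaled permutation matrix, and so is the Jacobian $\bH^{-1}$ of $\h^{-1}$. By continuity the permutation is locally constant on $\cZ$, hence constant. As $\cZ$ is convex, each $y_i$ is a function of a single $z_{\pi(i)}$. This function has a nowhere vanishing derivative, so it is invertible.
\end{proof}

\subsection{Proof for Theorems 2 and 3}\label{ap:change}

\begin{proof}
Repeat the proof with the pair $(\w,u)$ in place of $\w$. Only Step~2 uses the linear independence hypothesis. The function in Eq.~\ref{eq:const} is now constant in $(\w,u)$. Its gradient in $\w$ vanishes in each context, and so do its differences between consecutive contexts. By Eq.~\ref{eq:s}, these equations say that $\sum_k(\alpha_k\bs_k+\beta_k\mathring\bs_k)=\mathbf 0$, so again all coefficients are zero. This proves Theorem~\ref{th:change}. Theorem~\ref{th:obs} is the case in which nothing depends on $\w$.
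\end{proof}

The modular model of \cite[Corollary~3]{tdrl} is a case of Theorem~\ref{th:change} under the hypothesis used in its proof there, namely joint linear independence of all the $\bs_k,\mathring\bs_k$.

The pairing in Eq.~\ref{eq:s} matters. Let $n\ge2$ and $m=n+1$. In context $u_r$, let $\z_t$ given $\w$ have law $N(\w+\boldsymbol\mu_r,\mathbf I)$, where $\boldsymbol\mu_r-\boldsymbol\mu_{r-1}=\e_{r-1}$. Then $\bv_k=\e_k$, $\mathring\bv_k=\mathbf 0$, $(\Delta_{k,r})_r=\e_k$ and $\Delta^2_{k,r}=0$. With $\Delta$ and $\Delta^2$ interchanged, the $2n$ vectors would be linearly independent. Yet every rotation of $\z_t$ has conditionally independent components.

\subsection{Comparisons with Existing Proofs}

\paragraph{TDRL \cite{tdrl}}
That proof passes from mutual to pairwise conditional independence, invokes a cross-derivative criterion, and computes
\[
0=\sum_k\Big(\eta_k''H_{ki}H_{kj}+\eta_k'\,\frac{\partial H_{ki}}{\partial y_j}\Big)+\frac{\partial^2\log|\det\bH|}{\partial y_i\,\partial y_j}.
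\]
It differentiates once more, in $\w$, to remove the last term. It then solves for the $2n$ unknowns $H_{ki}H_{kj}$ and $\partial H_{ki}/\partial y_j$.

\paragraph{GCL \cite{gcl}}
Working with a density ratio removes the determinant. The cross differentiation, the second derivatives of $\h$ and the system in $2n$ unknowns remain. Our Step~2 is the dual form of the rank condition used to solve that system. Because we apply it before $\h$ enters, the differential identity never has to be derived. Under our assumptions its terms $\partial H_{ki}/\partial y_j$ are not even known in advance to exist.

\subsection{Discussion of the Assumptions}

Nothing in this subsection is needed for Theorems~\ref{th:fixed}--\ref{th:obs}.

\subsubsection{Regularity of the Mixing Function}

\begin{proof}[Proof of Proposition~\ref{pr:jump}]
Let $q$ be a smooth positive density on $\R$ that is constant on $[0,4\pi]$, and let
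\[
p(z_k\mid\w)\propto q(z_k)\,e^{\cos(z_k-w_k)}.
\]
Then $\bv_k=\cos(z_k-w_k)\e_k$ and $\mathring\bv_k=-\sin(z_k-w_k)\e_k$. For each $\z$ these $2n$ functions of $\w$ are linearly independent. Let $\h$ exchange the cubes $(0,1)^n$ and $(0,1)^n+2\pi\e_1$ by translation and fix all other points. Every conditional density takes equal values at exchanged points, so $\y$ and $\z$ have the same product law given $\w$.

For $z_1\in(0,1)$, the value of $y_1$ is $z_1$ or $z_1+2\pi$ according to the other coordinates. For $z_1<0$ it is $z_1$. So $y_1$ is not a function of any single $z_k$, even after a null set is discarded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cont}]
We first recover Eq.~\ref{eq:rect} without a Jacobian. The law $Q_{\w}$ of $\y$ given $\w$ is a product measure that gives positive mass to every nonempty open subset of $\cY$. Moreover $G=L_{\w,\tilde\w}\circ\h$ equals $\log(dQ_{\w}/dQ_{\tilde\w})$. The relative density of two equivalent product measures is the product of the relative densities of their marginals, so $G$ is additive $Q_{\w}$-almost everywhere. Exchanging the $i$th coordinates of a pair $(\y,\tilde\y)$ preserves $Q_{\w}\otimes Q_{\w}$. It therefore preserves $G(\y)+G(\tilde\y)$ for almost every pair, and by continuity for every pair in an open box contained in $\cY$. Taking $\tilde\y=\y+a\e_i+b\e_j$ gives Eq.~\ref{eq:rect}, which extends to all of $\cL$ by linearity.

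Fix a point and translate as in Step~2. That step provides $2n$ elements of $\cL$ forming a map $\Phi(\z)=\sum_kA_k(z_k)\in\R^{2n}$ such that the vectors $A_k'(0),A_k''(0)$ are a basis. As $\xi,\zeta,\omega\to0$,
\begin{align*}
A_k(\xi+\zeta)-A_k(\xi)-A_k(\zeta)+A_k(0)&=\xi\zeta\,\big(A_k''(0)+o(1)\big),\\
A_k(\omega)-A_k(\xi+\zeta)&=(\omega-\xi-\zeta)\big(A_k'(0)+o(1)\big).
\end{align*}
Both formulas follow from the mean value theorem for each scalar component $A$ of $A_k$. For the first, assume by symmetry that $|\xi|\le|\zeta|$. For some $\theta\in(0,1)$ the left side is $\xi\big(A'(\theta\xi+\zeta)-A'(\theta\xi)\big)=\xi\big(\zeta A''(0)+o(|\zeta|)\big)$. The second uses only continuity of $A'$.

Put $\xi_k=h_k(a\e_i)$, $\zeta_k=h_k(b\e_j)$ and $\omega_k=h_k(a\e_i+b\e_j)$. Add the two formulas, sum over $k$, and apply Eq.~\ref{eq:rect} to $\Phi\circ\h$:
\[
\sum_k\Big[\xi_k\zeta_k\big(A_k''(0)+o(1)\big)+(\omega_k-\xi_k-\zeta_k)\big(A_k'(0)+o(1)\big)\Big]=\mathbf 0.
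\]
A small perturbation of a basis is a basis. Hence there is a $\delta>0$ with $h_k(a\e_i)\,h_k(b\e_j)=0$ for all $k$, all $i\ne j$ and all $|a|,|b|<\delta$. The $n$ sets
\[
K_i=\{k: h_k(a\e_i)\ne0\text{ for some }|a|<\delta\}
\]
are therefore disjoint. They are nonempty because $\h$ is injective, so they are singletons. Thus each $\y\in\cY$ has a unique permutation $\pi_{\y}$ such that, for each $i$, a short segment centered at $\y$ in direction $i$ is mapped into a line in direction $\pi_{\y}(i)$.

Along any segment of $\cY$ in direction $i$, the index $\pi_{\y}(i)$ is locally constant, so the whole segment is mapped into one such line. In an open box $U\subset\cY$, it follows that $\pi_{\y}(i)=k$ exactly when $h_k$ is nonconstant on $U\cap(\y+\R\e_i)$. This is an open condition on $\y$. Since $\cY$ is connected, $\pi_{\y}$ is a fixed permutation $\pi$.

On each such $U$, the component $h_{\pi(i)}$ is now an injective function of $y_i$ alone. So $y_i$ is locally a function of $z_{\pi(i)}$ on $\cZ$. The slices of $\cZ$ on which $z_{\pi(i)}$ is fixed are connected, so $y_i=T_i(z_{\pi(i)})$ globally. Each $T_i$ is injective because $\h^{-1}$ is.
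\end{proof}

With Step~2 modified as in Appendix~\ref{ap:change}, the same proof extends Theorems~\ref{th:change} and~\ref{th:obs} to homeomorphisms.

\subsubsection{Linear Independence Condition}

We combine Steps~1--4 with the classical uniqueness argument for joint diagonalization \cite{sobi}, which \cite{montagna} applies at a single point.

\begin{proof}[Proof of Proposition~\ref{pr:pair}]
Fix a point as before. For $k\ne l$, the argument of Step~2 shows that $F\mapsto(\nabla F(\mathbf 0),\partial_k^2F(\mathbf 0),\partial_l^2F(\mathbf 0))$ maps $\cL$ onto $\R^{n+2}$. Let $C$ be the linear space of all $\mathbf c\in\R^n$ such that some $F\in\cL$ equals $\sum_kc_kz_k^2+o(|\z|^2)$. The projection of $C$ to any two coordinates is then onto. A real vector space is not a finite union of proper subspaces. We can therefore choose $\mathbf c\in C$ with no zero entry, and then $\mathbf d\in C$ with the ratios $d_k/c_k$ distinct.

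Step~3, applied to these sums of squares, shows that $\bH^\top\diag(\mathbf c)\bH$ and $\bH^\top\diag(\mathbf d)\bH$ are diagonal. So is the inverse of the first times the second, which is $\bH^{-1}\diag(d_k/c_k)\bH$. The columns of $\bH$ are thus eigenvectors of a diagonal matrix with distinct entries, that is, multiples of coordinate vectors. Step~4 completes the proof.
\end{proof}

For an example with $n+3$ contexts, take the laws $N(\mathbf 0,\mathbf I)$, $N(\e_r,\mathbf I)$ for $r=1,\dots,n$, $N(\mathbf 0,\tfrac12\mathbf I)$ and $N\big(\mathbf 0,\diag(\tfrac1{1+k})_{k}\big)$. Here $\cL$ is spanned by $1$, $z_1,\dots,z_n$, $\sum_kz_k^2$ and $\sum_kkz_k^2$, and the pairwise condition holds at every point.

\subsection{Extension to Multiple Time Lags}

The proofs use $\w$ only as a label for conditional laws and as the variable of differentiation in Eq.~\ref{eq:const}. They apply unchanged to $\w=(\z_{t-1},\dots,\z_{t-L})$. Linear independence of the gradients with respect to any one lag implies that of the full gradients, so the multiple-lag statements of \cite{tdrl} follow as well.

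\end{document}
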